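\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{MoSE problem}
\newtheorem*{algA}{MoSE algorithm}
\newtheorem*{algB}{s-MoSE algorithm}
\newtheorem*{algC}{Cache-by-cache algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{A Short Proof of the Greedy Guarantee for Joint Caching and Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsigkari and Spyropoulos proposed a greedy algorithm that decides both what a network of caches stores and what its users are recommended. Their main theorem gives it an approximation factor of $1/2$ for equal-sized contents. We prove this theorem with one exchange of entries between two recommendation lists and one telescoping inequality. The proof does not solve the recommendation subproblem, computes no marginal gain, and uses no outside result. We measure approximation factors on the improvement over empty caches. They also hold for the objective itself when its best value with empty caches is nonnegative, and some such sign condition is necessary. For contents of different sizes, the same authors state a factor of $(1-1/e)/2$ for the better of two greedy runs. We recover this factor for one cache and refute it for four. The exact worst-case factor over all networks is $1/4$, and a cache-by-cache variant achieves $1/3$.
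\end{abstract}

\begin{IEEEkeywords}
caching, recommendation systems, greedy algorithms, exchange arguments
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
A streaming provider that runs its own caches can serve a user better in two ways. It can move the contents she likes closer to her, or it can point her to contents that are already close. Tsigkari and Spyropoulos~\cite{TS} combine both decisions in one objective, the metric of streaming experience (MoSE). Their main theorem~\cite[Theorem~1]{TS} says that, for equal-sized contents, a $1/2$-approximation is obtained by filling the caches greedily and re-optimizing the recommendations for every candidate step.

The proof in~\cite{TS} passes through eight lemmas (Lemmas~3--10). It describes the optimal recommendations by sorted auxiliary values, derives a piecewise formula for the gain of one more cached copy, and compares two instances of that formula case by case. This establishes submodularity, and the factor $1/2$ is then taken from Fisher, Nemhauser and Wolsey~\cite{FNW}. Our aim is a proof that needs none of these calculations.

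\subsection{Our approach and contributions}
We never ask what an optimal recommendation list looks like. Instead, we take two lists and redistribute their entries. This conserves the total recommendation quality, so only the streaming qualities have to be compared. The results are as follows, with all factors measured on the improvement over empty caches (see Remark~\ref{rem:sign}).

\begin{itemize}
\item We prove the factor $1/2$ for equal-sized contents, for the algorithm and the full model of~\cite{TS}. The whole argument is Lemma~\ref{lem:exchange} and the proof of Theorem~\ref{thm:main}. It includes the analysis of the greedy rule, which~\cite{TS} cites.

\item As a complement, we examine the factor $(1-1/e)/2\approx0.316$ stated in~\cite[Theorem~2]{TS} for heterogeneous sizes. It holds for one cache but fails on a network of four. The exact factor over all networks is $1/4$ (Theorem~\ref{thm:hetero} and Proposition~\ref{prop:tight}).

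\item By combining two known techniques, we obtain the factor $1/3>(1-1/e)/2$ for arbitrary sizes and networks with a modified algorithm (Theorem~\ref{thm:third}).
\end{itemize}

\section{Problem Setup}
The model is that of~\cite{TS}, written with sets in place of binary matrices.

\subsection{Caching Network}
There are finite sets $\mathcal K$ of contents and $\mathcal U$ of users. Content $i$ has size $\sigma_i>0$, and cache $j\in\{1,\dots,C\}$ has capacity $\mathcal C_j$. User $u$ reaches a set $\mathcal C(u)$ of these caches and streams from cache $j$ in quality $s_{uj}$. She can also obtain any content from a remote server in quality $s_{u0}$.

\begin{definition}[Placement]
A placement is a set $P\subseteq\mathcal K\times\{1,\dots,C\}$ of (content, cache) pairs. The load of a cache is the total size of the contents placed in it, and $P$ is feasible if no load exceeds the corresponding capacity. We write $P+e$ for $P\cup\{e\}$. A pair $e\notin P$ \emph{fits} if $P+e$ is feasible.
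\end{definition}

Each request is served by the best reachable copy, so $u$ receives content $i$ in quality
\begin{equation}\label{eq:quality}
s_u(P,i)=\max\big(\{s_{u0}\}\cup\{s_{uj}: j\in\mathcal C(u),\,(i,j)\in P\}\big).
\end{equation}

\subsection{Recommendations and User Model}
A \emph{list} for user $u$ is a set of exactly $N_u$ contents, where $1\le N_u\le|\mathcal K|$. With probability $\alpha_u$, she requests a uniformly random entry of her list. Otherwise she makes a direct request, which is for content $i$ with probability $p_{ui}$. Recommending $i$ to $u$ contributes $\varphi(r_{ui})$ to the recommendation quality, where $r_{ui}$ is the utility of $i$ for $u$ and $\varphi$ is a given function.

\subsection{Metric of Streaming Experience (MoSE)}
\begin{definition}[MoSE function]
Given a weight $\beta_u>0$, the experience of user $u$ under placement $P$ and list $L$ is
\begin{align}
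f_u(P,L)={}&\frac{\alpha_u}{N_u}\sum_{i\in L}s_u(P,i)
 +(1-\alpha_u)\sum_{i\in\mathcal K}p_{ui}\,s_u(P,i)\nonumber\\
&+\beta_u\sum_{i\in L}\varphi(r_{ui}).\label{eq:mose}
\end{align}
For a family of lists $Y=(Y_u)_{u\in\mathcal U}$, we set $f(P,Y)=\sum_u f_u(P,Y_u)$.
\end{definition}

The model lets $\varphi$ take the value $-\infty$. We assume that each user has some list of finite value, since otherwise every solution has value $-\infty$ and is optimal.

\section{Problem Formulation and Analysis}

\begin{problem}
Maximize $f(P,Y)$ over feasible placements $P$ and families of lists $Y$.
\end{problem}

For every placement, feasible or not, let
\[
F(P)=\max_Y f(P,Y).
\]
Throughout, $O$ is an optimal feasible placement and $\OPT=F(O)$. The algorithm of~\cite{TS} is the following.

\begin{algA}
Start from $P=\emptyset$. While some pair fits, add a fitting pair $e$ that maximizes $F(P+e)$. Return the final placement $G$ together with lists that attain $F(G)$.
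\end{algA}

Ties are broken arbitrarily, here and below. The running time is polynomial because~\eqref{eq:mose} is additive over the entries of the list, which makes $F$ easy to evaluate.

\subsection{Intuition on the exchange}
Suppose that a user has the lists $\{1,2,3\}$ and $\{3,4,5\}$ in two solutions, and that we need lists for two other placements $A$ and $B$. We want each entry of the first list to be served by the better of $A$ and $B$, while either will do for the second list. If $A$ is better for content $1$ and $B$ for content $2$, we give $\{1,3,4\}$ to $A$ and $\{2,3,5\}$ to $B$. The same six recommendations are made as before. In general, the entries of the first list choose their side, and those of the second take the places that are left.

\subsection{The exchange lemma}

\begin{lemma}[Exchange]\label{lem:exchange}
If placements satisfy $P\subseteq A\cup B$ and $Q\subseteq A\cap B$, then
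\[
F(P)+F(Q)\le F(A)+F(B).
\]
\end{lemma}

\begin{proof}
Fix a user $u$, and write $a_i=s_u(A,i)$ and $b_i=s_u(B,i)$. By~\eqref{eq:quality},
\begin{equation}\label{eq:maxmin}
s_u(P,i)\le\max\{a_i,b_i\},\qquad s_u(Q,i)\le\min\{a_i,b_i\}.
\end{equation}
Let $I$ and $J$ be her lists in families that attain $F(P)$ and $F(Q)$. Build lists $L_A$ and $L_B$ as follows. Put the contents of $I\cap J$ in both. Put each $i\in I\setminus J$ in $L_A$ if $a_i\ge b_i$, and in $L_B$ otherwise. So far both sets lie inside $I$, so neither has more than $N_u$ entries. Together they have $N_u-|I\cap J|=|J\setminus I|$ free places. Fill these with the contents of $J\setminus I$, each used once. We claim that
\begin{equation}\label{eq:user}
f_u(P,I)+f_u(Q,J)\le f_u(A,L_A)+f_u(B,L_B).
\end{equation}

Compare the three sums of~\eqref{eq:mose} content by content. In the first sum, use the left inequality of~\eqref{eq:maxmin} for $i\in I\setminus J$, the right one for $i\in J\setminus I$, and their sum $s_u(P,i)+s_u(Q,i)\le a_i+b_i$ for $i\in I\cap J$. In the second sum, use this last inequality for every $i$. The third sum has the same terms on both sides. This proves~\eqref{eq:user}, and adding over the users proves the lemma.
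\end{proof}

In particular, $F$ is monotone: take $P=Q\subseteq A=B$.

\subsection{MoSE algorithms and guarantees}

\subsubsection{The case of equal-sized contents}
We turn the optimal placement into the greedy one, one pair per round. By Lemma~\ref{lem:exchange}, it loses in each round at most what the greedy placement gains.

\begin{theorem}[Homogeneous sizes]\label{thm:main}
If all contents have the same size, then the output $G$ of the MoSE algorithm satisfies
\begin{equation}\label{eq:main}
F(G)-F(\emptyset)\ge\tfrac12\big(\OPT-F(\emptyset)\big).
\end{equation}
In particular, $F(G)\ge\frac12\OPT$ whenever $F(\emptyset)\ge0$.
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_m$ be the pairs in the order chosen, and let $G_t=\{e_1,\dots,e_t\}$. The algorithm stops only when nothing fits, so it puts at least as many contents in each cache as $O$ does. We can therefore assign the pairs of $O$ to distinct rounds, each to a round that uses the same cache. Let $o_t$ be the pair assigned to round $t$, or $o_t=e_t$ if there is none.

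Then $G_{t-1}+o_t$ is feasible, so $F(G_{t-1}+o_t)\le F(G_t)$ by the greedy rule (or by monotonicity, if $o_t\in G_{t-1}$). With $H_t=G_t\cup\{o_{t+1},\dots,o_m\}$, Lemma~\ref{lem:exchange} gives
\begin{align*}
F(H_{t-1})+F(G_{t-1})&\le F(H_t)+F(G_{t-1}+o_t)\\
&\le F(H_t)+F(G_t).
\end{align*}
Since $H_0\supseteq O$, $G_0=\emptyset$ and $H_m=G_m=G$, we obtain $\OPT+F(\emptyset)\le2F(G)$.
\end{proof}

\begin{remark}[The sign of the objective]\label{rem:sign}
In~\cite{TS} the bound is printed as $F(G)\ge\frac12\OPT$, with no sign condition. What the result cited there~\cite{FNW} yields for a function of arbitrary sign is exactly~\eqref{eq:main}, and the printed form does need a condition. Take one user, one content and one cache that can hold it, with $s_{u0}=0$, $s_{u1}=1$, $\beta_u=1$, $\varphi=\ln$ and utility $e^{-2}$. Then $\OPT=-1$, so no solution reaches $\frac12\OPT$. Inequality~\eqref{eq:main} holds for all signs.
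\end{remark}

\subsubsection{The general case of heterogeneous sizes}
The proof of the main theorem is now complete. We turn to the second guarantee of~\cite{TS}, which concerns the better of $G$ and the output of the following algorithm. Let $\Delta(e\mid P)=F(P+e)-F(P)$, let $\sigma(e)$ be the size of the content in the pair $e$, and let $\sigma(S)=\sum_{e\in S}\sigma(e)$.

\begin{algB}
Proceed as in the MoSE algorithm, but choose a fitting pair of largest \emph{density} $\Delta(e\mid P)/\sigma(e)$. We call the final placement $D$.
\end{algB}

For $P\subseteq P'$, Lemma~\ref{lem:exchange} gives $F(P'+e)+F(P)\le F(P+e)+F(P')$. Thus gains diminish: $0\le\Delta(e\mid P')\le\Delta(e\mid P)$. Adding the pairs of a set $S$ one at a time, we get
\begin{equation}\label{eq:sum}
F(P'\cup S)\le F(P')+\sum_{e\in S}\Delta(e\mid P)\quad\text{for }P\subseteq P'.
\end{equation}

Let $O_j$ be the set of pairs of $O$ in cache $j$. If $O_j\neq\emptyset$, let $\ell_j$ be a pair of largest size in it, and let $S_j=O_j\setminus\{\ell_j\}$. The next lemma follows an idea of~\cite{AYZ}.

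\begin{lemma}\label{lem:density}
Run s-MoSE from any feasible placement, allowing additions only in a given set of caches. Let $j$ be one of these caches, initially empty, with $O_j\ne\emptyset$. Let $g_j$ be the sum of the gains of the rounds that use cache $j$. Then the run visits a placement $P_j$ such that $P_j+\ell_j$ is feasible and
\[
\sum_{e\in S_j}\Delta(e\mid P_j)\le g_j .
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the last placement of the run in which cache $j$ has load at most $\sigma(S_j)$. Up to and including $P_j$, every pair of $O_j$ is present or fits, because $\sigma(S_j)+\sigma(\ell_j)\le\mathcal C_j$.

Let $\rho$ be the largest density at $P_j$ of a pair in $S_j$, with $\rho=0$ if $S_j=\emptyset$. It suffices to show $g_j\ge\rho\,\sigma(S_j)$, which is clear if $\rho=0$. Otherwise, a pair attaining $\rho$ is absent from $P_j$. At $P_j$ and at all earlier placements it fits and has density at least $\rho$. The run therefore makes another choice, which raises the load of cache $j$ above $\sigma(S_j)$. All choices up to and including this one have density at least $\rho$, so $g_j\ge\rho\,\sigma(S_j)$.
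\end{proof}

We write $W(P)=F(P)-F(\emptyset)$ for the improvement over empty caches. When $F(\emptyset)\ge0$, a bound $W(P)\ge c\,W(O)$ with $c\le1$ implies $F(P)\ge c\,\OPT$.

\begin{theorem}[Heterogeneous sizes]\label{thm:hetero}
For arbitrary sizes,
\[
\max\{W(G),W(D)\}\ge\tfrac14W(O).
\]
If $C=1$, the same holds with $\frac13$ in place of $\frac14$.
\end{theorem}

\begin{proof}
Let $R=\{\ell_j:O_j\ne\emptyset\}$. Apply Lemma~\ref{lem:density} to the run that produces $D$. Each $P_j$ lies inside $D$, so monotonicity and~\eqref{eq:sum} give
\[
W(O\setminus R)\le W(D)+\sum_{j:\,O_j\neq\emptyset}g_j\le2W(D).
\]
Lemma~\ref{lem:exchange} with $Q=\emptyset$ then gives
\[
W(O)\le W(R)+W(O\setminus R)\le W(R)+2W(D).
\]
Now assign each $\ell_j$ to the first round of the MoSE algorithm that uses cache $j$. Since $\ell_j$ fits as long as cache $j$ is empty, this round exists and $\ell_j$ fits in it. The second paragraph of the proof of Theorem~\ref{thm:main} therefore applies with $R$ in place of $O$, and yields $W(R)\le2W(G)$. If $C=1$, then $R$ has at most one pair, and the first round alone gives $W(R)\le W(G)$.
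\end{proof}

Section~\ref{sec:eval} shows that $1/4$ cannot be improved for this pair of algorithms. A better factor results from applying the Greedy+Max rule of~\cite{AYZ} to one cache at a time.

\begin{algC}
Set $T_0=\emptyset$. For $j=1,\dots,C$, run s-MoSE from $T_{j-1}$ on cache $j$ alone. Let $T_j$ maximize $F$ among the placements visited in this run and their feasible extensions by one pair of cache $j$. Return $T_C$ together with lists that attain $F(T_C)$.
\end{algC}

The run evaluates all these extensions anyway, so choosing $T_j$ costs no further evaluation of $F$.

\begin{theorem}\label{thm:third}
For arbitrary sizes and any number of caches, $W(T_C)\ge\frac13W(O)$.
\end{theorem}

\begin{proof}
If $O_j\neq\emptyset$, then monotonicity, \eqref{eq:sum} and Lemma~\ref{lem:density} give
\[
F(T_{j-1}\cup O_j)\le F(P_j+\ell_j)+g_j\le2F(T_j)-F(T_{j-1}),
\]
because $P_j+\ell_j$ and the last placement of the run are both candidates for $T_j$. The inequality between the outer terms also holds if $O_j=\emptyset$. With $H_j=T_j\cup O_{j+1}\cup\dots\cup O_C$, Lemma~\ref{lem:exchange} gives
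\[
F(H_{j-1})+F(T_{j-1})\le F(H_j)+F(T_{j-1}\cup O_j).
\]
Hence $F(H_j)+2F(T_j)$ is nondecreasing in $j$. Comparing $j=0$ with $j=C$ yields $\OPT+2F(\emptyset)\le3F(T_C)$.
\end{proof}

\section{Worst-Case Performance Evaluation}\label{sec:eval}
The factor $(1-1/e)/2$ in~\cite[Theorem~2]{TS} is taken from~\cite{Leskovec}, where there is a single budget. A network has one budget per cache, and the two greedy rules can fail in different parts of it.

\begin{proposition}\label{prop:tight}
For every integer $n\ge3$, there is an instance with four caches in which $F(\emptyset)=0$, $\OPT\ge4n$, and $F(G)=F(D)=n+7$ under any tie-breaking.
\end{proposition}

\begin{table}[t]
\centering
\caption{The instance of Proposition~\ref{prop:tight}. Each pair of braces is one user, and $j\!:\!s$ means that she reaches cache $j$ in quality $s$.}
\label{tab:instance}
\begin{tabular}{|c|c|l|}
\hline
\textbf{Content}&\textbf{Size}&\textbf{Users who want it}\\
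\hline
$a$&$n$&$\{1\!:\!n+1,\ \ 2\!:\!n\}$\\
$b$&$n$&$\{1\!:\!n\}$\\
$d$&$1$&$\{1\!:\!2\}$ and $\{2\!:\!2\}$\\
\hline
$a_k$, $k=1,\dots,n$&$1$&$\{3\!:\!1+1/n,\ \ 4\!:\!1\}$\\
$b_k$, $k=1,\dots,n$&$1$&$\{3\!:\!1\}$\\
$d'$&$n$&$\{3\!:\!2\}$ and $\{4\!:\!2\}$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
Every cache has capacity $n$, and Table~\ref{tab:instance} lists the contents and users. Each user has $N_u=1$ and $s_{u0}=0$. She has $r_{ui}=p_{ui}=1$ for the content she wants, and $r_{ui}=p_{ui}=0$ for all others. Take $\varphi(1)=0$ and $\varphi(0)=-\infty$, as in~\cite[Eq.~(2)]{TS}. For any $\alpha_u$ and $\beta_u$, the value $F(P)$ is then the sum of the qualities in which the users receive the contents they want, and $F(\emptyset)=0$. Placing $b$ in cache~1, $a$ in cache~2, all $b_k$ in cache~3 and all $a_k$ in cache~4 gives the value $4n$.

Neither algorithm takes a pair of zero gain while a pair of positive gain fits, and gains never grow. We may therefore ignore pairs of zero gain and treat the two halves of the table separately.

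\emph{MoSE.} In the upper half it first takes $(a,1)$, of gain $n+1$. This fills cache~1 and makes $(a,2)$ worthless, so only $(d,2)$ follows. In the lower half it fills both caches with $d'$, since $2>1+1/n$. The total is $(n+1)+2+4$.

\emph{s-MoSE.} In the upper half it takes $(d,1)$ and $(d,2)$, of density $2$, after which $a$ and $b$ fit in neither cache. In the lower half it takes all pairs $(a_k,3)$, of density $1+1/n$. This fills cache~3 and makes every $(a_k,4)$ worthless, so only $(d',4)$ follows. The total is $4+(n+1)+2$.
\end{proof}

For $n=35$, the better of the two runs achieves at most $42/140=0.3<(1-1/e)/2$ of the optimum. As $n$ grows, the bound $(n+7)/(4n)$ tends to $1/4$, so Theorem~\ref{thm:hetero} is tight for general networks.

\section{Related Work}

\textbf{Joint caching and recommendations.} The model, the MoSE and s-MoSE algorithms, and the factor $1/2$ are due to~\cite{TS}, which builds on the caching-only analysis of~\cite{femto}. The monotonicity and submodularity of $F$, which together are equivalent to Lemma~\ref{lem:exchange}, are also established in~\cite{TS}. For equal sizes, only the proof given here differs.

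\noindent\textbf{Other routes to submodularity.} The sum of the $k$ largest of a set of fixed nonnegative values is well known to be submodular. A short proof through the $k$-th order statistic appears in~\cite[Lemma~F.1]{Liu}. Here several copies of one content must count only once, and extending the order-statistic calculation to that case is essentially what~\cite{TS} does. Alternatively, the recommendation term can be encoded as a weighted matroid rank function, a class known to be submodular (see~\cite{CCPV07}). That route needs the encoding, the theorem on weighted ranks, and a further step for direct requests. Lemma~\ref{lem:exchange} treats multiple copies, direct requests and values of any sign in one comparison. Its redistribution of entries is the elementary uniform-matroid case of Greene's multiple exchange property~\cite{Greene}.

\noindent\textbf{Greedy analysis.} Charging optimal elements to greedy rounds goes back to~\cite{FNW}. The proof of Theorem~\ref{thm:main} is that argument, written with hybrid solutions in the manner of~\cite{BFNS}.

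\noindent\textbf{Knapsack constraints.} For a single budget, a recent preprint~\cite{BXB} determines the exact factor of the better of the two greedy rules, about $0.429$, for general monotone submodular functions. Our bound for $C=1$ is weaker and serves only to recover the statement of~\cite{TS}. Greedy+Max, and the idea of setting aside the largest optimal item, come from~\cite{AYZ}. Theorem~\ref{thm:third} combines it with the known principle that a $c$-approximation for each part in turn gives a factor $c/(1+c)$ overall~\cite{GS}. Greedy algorithms for coverage with a budget for each group are studied in~\cite{CK,FL}.

\section{Conclusion}
For equal-sized contents, the greedy algorithm for joint caching and recommendations obtains half of the optimal improvement over empty caches. The reason is that two recommendation lists can be redistributed between two placements at no loss. For heterogeneous sizes, the same lemma leads to the tight factor $1/4$ for the better of the two greedy runs, and to the factor $1/3$ for the cache-by-cache algorithm. We have not determined the exact factor of the two greedy runs on networks of two or three caches.

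\end{document}
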